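\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rk}{rk}

\title{Distributed Mechanisms for Multicast Transmission:\\ The Message Dimension of Implementation on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed mechanism, the rate and the tax of an agent are computed from her own message and those of her neighbors in a message tree. For multicast rate allocation with $N$ agents and $L$ links, Heydaribeni and Anastasopoulos gave such a mechanism with message dimension of order $NL$. They assume that the members of a group who share a link have a leader adjacent to all the others. We remove this assumption. For every network and every message tree, we determine the least message dimension up to five real numbers per agent. The minimum is taken over mechanisms whose equilibria satisfy a continuity condition that holds for all semialgebraic mechanisms. The mechanism that attains the bound uses an unbounded integer label. We also give a continuous semialgebraic mechanism without labels. It is within seven numbers per agent of the minimum for one multicast link, and within five for unicast networks with worst-case capacities. Both mechanisms fully implement the optimal allocation in Nash equilibria, are individually rational and exactly budget balanced at equilibrium, and never run a deficit. Without leaders, a single link can require dimension $N^2/4-2N$.
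\end{abstract}

\begin{IEEEkeywords}
mechanism design, rate allocation, multicast, message dimension, Nash equilibrium
\end{IEEEkeywords}

\section{Introduction}

The efficient use of a network depends on valuations that only its users know, and strategic users reveal them only if it pays to do so. Mechanism design supplies the required incentives~\cite{HR}. For multicast networks, Sinha and Anastasopoulos~\cite{SAmulti} constructed a mechanism all of whose Nash equilibria (NE) are efficient. Its allocations and taxes depend on the messages of the whole population. In distributed mechanism design, the outcome of an agent may depend only on the messages of her neighborhood. Information about distant agents must then be repeated along the way, and the size of the messages becomes a central cost.

The closest earlier work is that of Heydaribeni and Anastasopoulos~\cite{HA18} and its journal version~\cite{HA20}. Their distributed mechanism for multicast transmission fully implements the optimal rates and is individually rational and weak budget balanced at NE. Every agent summarizes every link for every neighbor, so the dimension is of order $NL$. The mechanism also needs a leader for each group on each link, one hop away from all other members of the group on that link.

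Sinha and Anastasopoulos~\cite{SAlearn} obtain learning guarantees for private and public goods with dimension quadratic in $N$. Wei and Anastasopoulos~\cite{WA} treat linear constraints on any connected message graph and balance the budget at NE. Their summary messages are indexed by the constraints, and one multicast link, written linearly in the rates, can produce exponentially many constraints. The recent mechanism of~\cite{GSK} has stochastic learning guarantees and relies on a manager who aggregates the messages.

Lower bounds on message dimension go back to Hurwicz and to Mount and Reiter~\cite{HR,MR}. Reichelstein and Reiter~\cite{RR} and Segal~\cite{Segal} showed, in centralized settings, that Nash implementation may need little more communication than verifying an outcome. Marschak and Reichelstein~\cite{MaRe} count individually addressed message variables in networks and hierarchies. We know of no earlier result that gives the dimension of distributed Nash implementation for a prescribed multicast network and message tree.

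This paper makes four contributions.
(a) For every message tree we give an explicit continuous mechanism that fully implements the optimal rates, is individually rational and exactly budget balanced at NE, and has no deficit at any message profile. Under the main assumption of~\cite{HA18}, its dimension is at most twice the total length of the routes plus $9N/2$.
(b) We define a number $W$ from the tree and the faces of the feasible polytope, and prove that every regular distributed mechanism that fully implements the optimal rates has dimension at least $W-N/2$. Regularity is a continuity condition that all semialgebraic mechanisms satisfy.
(c) We construct a regular mechanism of dimension at most $W+9N/2$ with the economic properties in (a). Its messages contain an unbounded integer label.
(d) Without labels, we come within $O(N)$ of the minimum for one multicast link, and for every unicast network with worst-case capacities.

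We borrow several tools. Prices quoted by a neighbor and partial sums along the tree come from~\cite{HA18}. Reducing implementation to verification follows the viewpoint of~\cite{Segal}, and our way of excluding failed verifications is a continuous relative of the integer game~\cite{Maskin}. The lower bound adapts the classical splicing argument~\cite{HR,MR}. The upper bounds use Minty's parametrization~\cite{Minty}, minimal tree realizations of linear codes~\cite{Forney,Kashyap}, and a standard proof of Tutte's linking theorem~\cite{Tutte,Oxley}.

Section~\ref{s:model} gives the model. Section~\ref{s:mech} defines the explicit mechanism and Section~\ref{s:prop} establishes its properties. Section~\ref{s:dim} contains the lower bound and the alternative mechanism that matches it. Section~\ref{s:conc} compares message dimensions. All lemmas are proved in the Appendix.

\section{Model}\label{s:model}

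We use the model of~\cite{SAmulti,HA18}. The agents $\cN=\{1,\dots,N\}$, $N\ge2$, are partitioned into groups according to their data source. Each link $l\in\cL=\{1,\dots,L\}$ has capacity $c^l>0$. Agent $i$ uses a nonempty set $\cL_i$ of $L_i$ links. The users of link $l$ form a nonempty set $\cN^l$. Those in group $k$ form the set $\cG_k^l$, and $\cK^l$ is the set of groups with $\cG_k^l\neq\emptyset$. A group loads a link with the largest rate of its members on that link. The feasible rates therefore form the polytope
\begin{equation}
X=\Big\{x\in\R_+^N:\ \sum_{k\in\cK^l}\max_{i\in\cG_k^l}x_i\le c^l\ \ \forall l\in\cL\Big\}.
\end{equation}
The network is \emph{unicast} if every group has one member. We do not require two groups on each link.

The private valuation $v_i$ of agent $i$ belongs to the class $\mathcal V_0$ of increasing, strictly concave, twice continuously differentiable functions on $\R_+$. In particular $v_i'>0$. The designer seeks the unique solution $x^*(v)$ of
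\begin{equation}\label{CP}
\max_{x\in X}\ \sum_{i\in\cN}v_i(x_i).
\end{equation}

\subsection{Optimality Conditions}

A pair $(x,p)\in X\times\R_{++}^N$ is \emph{competitive} if $p\cdot x\ge p\cdot x'$ for all $x'\in X$. By concavity,
\begin{equation}\label{opt}
x=x^*(v)\iff \big(x,(v_i'(x_i))_{i\in\cN}\big)\text{ is competitive.}
\end{equation}

For a nonempty face $F$ of $X$, let $V_F$ be the linear span of $F-F$. Let $C_F$ be the normal cone of $F$, that is, the set of $p$ for which every point of $F$ maximizes $p\cdot x$ over $X$. Recall that $C_F$ spans $V_F^\perp$, and that its relative interior $\ri C_F$ consists of those $p$ whose set of maximizers is exactly $F$. We call $F$ \emph{efficient} if $C_F$ meets $\R_{++}^N$. Every nonempty subface of an efficient face is efficient.

\section{Distributed Mechanism}\label{s:mech}

A mechanism consists of message sets $\mathcal M_i\subseteq\R^{d_i}$, allocation functions $\hat x_i\ge0$ and tax functions $\hat t_i$. Its \emph{dimension} is $D=\sum_i d_i$. It induces the game with payoffs $v_i(\hat x_i(m))-\hat t_i(m)$, and NE always means pure NE. The mechanism \emph{fully implements} \eqref{CP} if, for every $v\in\mathcal V_0^N$, an NE exists and every NE $m$ has $\hat x(m)=x^*(v)$.

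\subsection{Message Network}

As in~\cite{HA18}, messages are exchanged on a tree $\cT=(\cN,\cE)$, which may be any spanning tree of a connected communication graph. Agent $i$ has neighbors $\cN(i)$ and incident edges $\cE(i)$, and $\cN[i]=\cN(i)\cup\{i\}$. A mechanism is \emph{distributed} if $\hat x_i$ and $\hat t_i$ depend only on $(m_j)_{j\in\cN[i]}$.

Deleting an edge divides $\cN$ into its two \emph{sides}. Fix a root $o$, and let $S_i$ consist of $i$ and her descendants. Let $\phi(i)$ be the parent of $i\ne o$, let $\phi(o)$ be a child of $o$, and put $I_i=\{j:\phi(j)=i\}$.

A \emph{tree formulation} of $X$ consists of integer widths $r_e\ge0$ and polyhedra $Q_i\subseteq\R\times\prod_{e\in\cE(i)}\R^{r_e}$ such that
\begin{equation}\label{form}
X=\{x:\exists\sigma\ \text{with}\ (x_i,\sigma_{\cE(i)})\in Q_i\ \ \forall i\in\cN\},
\end{equation}
where $\sigma=(\sigma_e)_{e\in\cE}$ and $\sigma_e\in\R^{r_e}$. Its total width is $\sum_e r_e$.

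Every multicast network has the following \emph{standard formulation}. Let $\cT^l$ and $\cT_k^l$ be the smallest subtrees containing $\cN^l$ and $\cG_k^l$. Choose a representative in each $\cG_k^l$, and orient $\cT^l$ toward one of its nodes.
\begin{itemize}
\item Each node and each edge of $\cT_k^l$ holds a copy of a group rate $b_k^l$. A node requires her copy to equal those on her edges. If she is agent $i\in\cG_k^l$, she also requires $x_i\le b_k^l$.
\item Each edge of $\cT^l$ holds a partial sum. A node adds her incoming sums and, if she is a representative on link $l$, her group's rate. The result must equal her outgoing sum or, at the last node, be at most $c^l$.
\item Each agent $i$ requires $x_i\ge0$.
\end{itemize}
Projecting out the copies held at node $i$ gives $Q_i$. Together the constraints say that $x\ge0$, that $x_i\le b_k^l$ on $\cG_k^l$, and that $\sum_k b_k^l\le c^l$. Hence \eqref{form} holds. With $|\cdot|$ denoting the number of edges of a subtree, the total width is
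\begin{equation}\label{R}
R=\sum_{l\in\cL}\Big(|\cT^l|+\sum_{k\in\cK^l}|\cT_k^l|\Big).
\end{equation}

\subsection{Message Components}

Agent $i$ quotes
\[
m_i=\big(y_i,(p_j)_{j\in I_i},g_i,\rho_i,z_i\big).
\]
Here $y_i\in\R_+$ is her demand, and $p_j\in\R_+$ is the unit price that she sets for agent $j$. The component $g_i\in\R$ is a payment offered to $\phi(i)$, and $\rho_i\in\R$ is a proposed rebate. Over all agents, these four components contain $4N$ numbers.

The last component $z_i\in Z_i$ is a certificate for a \emph{local test}. Such a test is a family of continuous functions $\psi_i(x_i,p_i,z_{\cN[i]})\ge0$. It \emph{accepts} a pair $(x,p)\in\R_+^N\times\R_+^N$ if some $z$ makes every $\psi_i$ zero. It is \emph{valid} if it accepts all competitive pairs and if, in every accepted pair, $x$ belongs to $X$ and maximizes $p\cdot x$ over $X$.

A tree formulation gives a test as follows. Let $\cA$ be a smallest class in the bipartition of $\cT$, so that every edge has exactly one end in $\cA$. Agents outside $\cA$ quote no certificate. An agent $i\in\cA$ quotes $z_i\in\R\times\prod_{e\in\cE(i)}\R^{r_e}$. With $\Pi_i$ the Euclidean projection onto $Q_i$, write
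\[
\Pi_i(z_i)=(\xi_i,\sigma_{\cE(i)}),\qquad z_i-\Pi_i(z_i)=(\eta_i,\nu_{\cE(i)}).
\]
One vector thus carries both the edge quantities $\sigma_e$ and their prices $\nu_e$, and each neighbor of $i$ can recover them. For $i\in\cA$ and $j\notin\cA$, set
\begin{subequations}\label{test}
\begin{align}
\psi_i&=|x_i-\xi_i|+|p_i-\eta_i|,\\
\psi_j&=\big\|\Pi_j\big(x_j+p_j,(\sigma-\nu)_{\cE(j)}\big)-(x_j,\sigma_{\cE(j)})\big\|_1 .
\end{align}
\end{subequations}

\subsection{Allocation Functions}

Each agent receives her demand:
\begin{equation}\label{alloc}
\hat x_i(m)=y_i .
\end{equation}

\subsection{Tax Functions}

Define the charge, the net payment and the local error of agent $i$ by
\begin{subequations}
\begin{align}
a_i&=p_iy_i-\rho_{\phi(i)},\\
\tau_i&=g_i-\sum_{j\in I_i}g_j,\\
\Psi_i&=\psi_i(y_i,p_i,z_{\cN[i]})+|a_i-\tau_i|.
\end{align}
\end{subequations}
Her tax is
\begin{equation}\label{tax}
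\hat t_i(m)=\max\{a_i,\tau_i\}+\Big(\sum_{j\in\cN(i)}(\rho_i-\rho_j)-\Psi_i\Big)^2 .
\end{equation}
An agent can always cancel her own square by adjusting $\rho_i$, so the test does not distort her demand. All agents can cancel their squares together only if every error is zero. The net payments sum to zero, so the maximum in \eqref{tax} prevents a deficit.

\section{Mechanism Properties}\label{s:prop}

\begin{fact}\label{f:dist}
For every local test, the mechanism \eqref{alloc}--\eqref{tax} is distributed.
\end{fact}

Indeed, $p_i$ and $\rho_{\phi(i)}$ are quoted by the neighbor $\phi(i)$, and $I_i\subseteq\cN(i)$.

\begin{theorem}[Full Implementation, Individual Rationality and Budget Balance]\label{t:main}
Consider any multicast network and any message tree. For every valid test, the mechanism \eqref{alloc}--\eqref{tax} has the following properties.
\begin{itemize}
\item[(i)] It fully implements \eqref{CP}.
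\item[(ii)] At every NE, $v_i(\hat x_i(m))-\hat t_i(m)\ge v_i(0)$ for all $i$.
\item[(iii)] $\sum_i\hat t_i(m)\ge0$ for every $m$, with equality at every NE.
\end{itemize}
The test \eqref{test} is valid for every tree formulation. It gives continuous piecewise quadratic taxes and dimension at most $\sum_e r_e+9N/2$. In particular, dimension at most $R+9N/2$ is always achievable.
\end{theorem}

The proof uses four lemmas. The first concerns the test alone.

\begin{lemma}[Validity]\label{l:valid}
The test \eqref{test} is valid.
\end{lemma}

The other three hold for any local test. We begin by showing that agents act as price takers.

\begin{lemma}[Best Responses]\label{l:br}
The message $m_i$ is a best response to $m_{-i}$ if and only if $y_i$ maximizes $v_i(y)-p_iy$ over $y\ge0$, $\tau_i\le a_i$, and
\begin{equation}\label{race}
\sum_{j\in\cN(i)}(\rho_i-\rho_j)=\Psi_i .
\end{equation}
\end{lemma}

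Adding the equations \eqref{race} forces the test to succeed and the revenue to be returned in equal shares.

\begin{lemma}[Consensus]\label{l:cons}
At every NE and for every $i$, we have $\psi_i=0$, $\rho_i=p\cdot y/N$, and $\hat t_i=p_iy_i-p\cdot y/N$.
\end{lemma}

\begin{lemma}[Existence]\label{l:exist}
Let $y=x^*(v)$ and $p_i=v_i'(y_i)$, and suppose that $z$ makes every $\psi_i$ zero. Then the choices $\rho_i=p\cdot y/N$ and $g_i=\sum_{j\in S_i}a_j$ complete $(y,p,z)$ to an NE.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
By \eqref{opt} and validity, the certificate required in Lemma~\ref{l:exist} exists, so there is an NE. Consider any NE. By Lemma~\ref{l:cons}, the test accepts $(y,p)$, so $y\in X$ and $p\cdot y\ge p\cdot x$ for all $x\in X$. Lemma~\ref{l:br} then gives, for all $x\in X$,
\[
\sum_i v_i(y_i)\ge\sum_i v_i(x_i)+p\cdot(y-x)\ge\sum_i v_i(x_i).
\]
This proves (i). The payoff of agent $i$ is $v_i(y_i)-p_iy_i+p\cdot y/N\ge v_i(0)$, which is (ii). Each agent belongs to exactly one set $I_i$, so $\sum_i\hat t_i\ge\sum_i\tau_i=0$ at every profile. Lemma~\ref{l:cons} gives equality at NE, which proves (iii).

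The test \eqref{test} is valid by Lemma~\ref{l:valid}. Projection onto a polyhedron is continuous and piecewise affine, so the taxes are continuous and piecewise quadratic. Finally, $D=4N+|\cA|+\sum_e r_e$ and $|\cA|\le N/2$.
\end{IEEEproof}

\section{Minimizing the Message Dimension}\label{s:dim}

Let $\Omega$ be a finite set, $V$ a subspace of $\R^\Omega$, and $S\subseteq\Omega$. Write $V[S]$ for the space of vectors of $V$ that vanish outside $S$, and $V|_S$ for the projection of $V$ onto the coordinates in $S$. The \emph{connectivity} of $S$ is
\begin{equation}\label{kappa}
\kappa_V(S)=\dim V-\dim V[S]-\dim V[\Omega\setminus S].
\end{equation}
It is unchanged by complementing $S$, and it changes by at most one when an element is added to $S$. We have $\dim V|_S=\dim V-\dim V[\Omega\setminus S]=|S|-\dim V^\perp[S]$, and therefore
\begin{equation}\label{kappa2}
\begin{aligned}
\kappa_V(S)&=\dim V|_S-\dim V[S]\\
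&=|S|-\dim V[S]-\dim V^\perp[S].
\end{aligned}
\end{equation}
For a face $F$ and an edge $e$ with side $S$, put $\kappa_F(e)=\kappa_{V_F}(S)$. This counts the independent movements within $F$ that require the two sides to coordinate. Define
\begin{equation}\label{W}
w_i=\max_{F\text{ efficient}}\ \sum_{e\in\cE(i)}\kappa_F(e),\qquad W=\frac12\sum_{i\in\cN}w_i .
\end{equation}
Note that $W\ge\sum_{e\in\cE}\kappa_F(e)$ for every efficient face $F$.

One real number can encode many, so lower bounds on dimension are stated under a regularity condition~\cite{HR,MR}. Ours involves only the valuations
\[
v_i^\theta(y)=\frac{\theta_iy}{1+y},\qquad\theta\in\R_{++}^N .
\]
A mechanism that fully implements \eqref{CP} is \emph{regular} if every nonempty open set of parameters $\theta$ has a nonempty open subset on which some NE $m(\theta)$ depends continuously on $\theta$.

The condition is automatic when the message sets, allocation functions and taxes are semialgebraic, even if the functions are discontinuous. In that case the NE correspondence is semialgebraic by the Tarski--Seidenberg theorem. It then has a semialgebraic selection, which is continuous on a dense open set~\cite{vdD}. This covers mechanisms built from arithmetic operations, maxima and equality tests, as in~\cite{HA18,HA20} and Section~\ref{s:mech}.

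Let $D^*$ be the least dimension of a regular distributed mechanism on $\cT$ that fully implements \eqref{CP}.

\begin{theorem}[Minimal Dimension]\label{t:dim}
For every multicast network and every message tree,
\[
W-N/2\le D^*\le W+9N/2 .
\]
The upper bound is achieved by a mechanism with continuous allocation and tax functions and with properties (i)--(iii) of Theorem~\ref{t:main}. Its messages contain an unbounded integer label.
\end{theorem}

The lower bound assumes neither individual rationality nor budget balance. The next theorem says how close one comes without labels.

\begin{theorem}[Mechanisms Without Labels]\label{t:explicit}
Consider any message tree.
\begin{itemize}
\item[(a)] If all capacities are equal, then $R\le L(W+2N)$. In particular, for $L=1$ the standard formulation gives a mechanism of dimension at most $D^*+7N$.
\item[(b)] For every unicast routing there are widths $r_e$ such that $X$ has a tree formulation with these widths for every capacity vector, and $D^*\ge\sum_e r_e-N/2$ for some capacity vector. The resulting mechanism thus has dimension at most $\max_c D^*+5N$.
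\end{itemize}
\end{theorem}

\subsection{The Lower Bound}

For a competitive pair, put $\theta_i(x,p)=p_i(1+x_i)^2$. For an efficient face $F$, put
\[
\Lambda_F=\ri F\times(\ri C_F\cap\R_{++}^N).
\]
The next lemma shows that each efficient face is selected by an open set of valuations.

\begin{lemma}\label{l:param}
The map $(x,p)\mapsto\theta(x,p)$ is a bijection from the competitive pairs onto $\R_{++}^N$. Its inverse gives $x^*(v^\theta)$ and the marginal valuations there. It maps each $\Lambda_F$ homeomorphically onto a nonempty open set $\Theta_F$, and the union of these sets is dense.
\end{lemma}

Two equilibria that agree at both ends of an edge can be spliced along that edge. We use this at all edges from an agent to her children at once.

\begin{lemma}\label{l:star}
In every regular distributed mechanism that fully implements \eqref{CP}, and for every agent $i$,
\[
d_i+\sum_{j\text{ child of }i}d_j\ge w_i-1 .
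\]
\end{lemma}

\subsection{An Alternative Mechanism}

We keep \eqref{alloc}--\eqref{tax} and change only the test. A label identifies the faces on which the rates and prices lie. What remains is to verify membership in two linear spaces. The tool for this is the following form of the state space construction for linear codes~\cite{Forney,Kashyap}.

\begin{lemma}[Gluing]\label{l:glue}
Let $V\subseteq\R^\Omega$ be a subspace, and let each coordinate be assigned to an agent. For an edge $e$, put $V^e=V[A]+V[\Omega\setminus A]$, where $A$ is the set of coordinates assigned to one side of $e$. Suppose that $u^i\in V$ for all $i$, and that $u^i-u^j\in V^e$ for every edge $e=\{i,j\}$. Then $V$ contains the vector that agrees with $u^i$ on the coordinates assigned to $i$, for every $i$.
\end{lemma}

Take $\Omega=\cN$ and assign each coordinate to its own agent. Let $\cB_i$ be the family of vertex sets of the components of $\cT-i$, and define
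\[
Y_i(V)=V\Big/\sum_{S\in\cB_i}V[S],\qquad\delta_i(V)=\dim Y_i(V).
\]
A class in $Y_i(V)$ has a well-defined $i$th coordinate. For $e=\{i,j\}$, classes in $Y_i(V)$ and $Y_j(V)$ are \emph{compatible} if their representatives differ by an element of $V^e$. The choice of representatives does not matter, since each set in $\cB_i\cup\cB_j$ lies on one side of $e$.

In a competitive pair, the smallest face containing $x$ may be smaller than the face on which $p$ is maximized. Such pairs need no extra dimensions.

\begin{lemma}[Degenerate Pairs]\label{l:deg}
If $F\subseteq G$ are nonempty faces and $G$ is efficient, then $\delta_i(V_F)+\delta_i(V_G^\perp)\le w_i+1$ for every $i$.
\end{lemma}

Fix a point $x^F$ in each face $F$. A \emph{label} consists of faces $F\subseteq G$, with $G$ efficient, and closed rectangles $J_1,\dots,J_N\subset\R^2$ with rational corners, subject to the following condition:
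\begin{equation}\label{label}
\begin{gathered}
x-x^F\in V_F,\quad p\in V_G^\perp,\quad (x_i,p_i)\in J_i\ \ \forall i\\
\Longrightarrow\quad x\in F\ \text{ and }\ p\in C_G .
\end{gathered}
\end{equation}
There are countably many labels, and we number them.

Choose a class $\cA$ of the bipartition of $\cT$ for which $\sum_{i\in\cA}(w_i+1)$ is smallest. This sum is at most $W+N/2$. The certificate of each agent $i$ contains a label $\ell_i$. For $i\in\cA$ it also contains a vector $\zeta_i\in\R^{w_i+1}$. For each label, Lemma~\ref{l:deg} lets us fix a linear surjection from $\R^{w_i+1}$ onto $Y_i(V_F)\times Y_i(V_G^\perp)$. In this way $\zeta_i$ names a pair of classes.

If a neighbor's label differs from $\ell_i$, put $\psi_i=1$. Otherwise, agent $i$ checks that $(x_i,p_i)\in J_i$, together with one further condition:
\begin{itemize}
\item if $i\in\cA$, her two classes have $i$th coordinates $x_i-x_i^F$ and $p_i$;
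\item if $i\notin\cA$, there are classes in $Y_i(V_F)$ and $Y_i(V_G^\perp)$ that have these $i$th coordinates and are compatible with the corresponding classes of all her neighbors.
\end{itemize}
These checks define a polyhedron in the variables $(x_i,p_i,\zeta_{\cN[i]\cap\cA})$. Let $\psi_i$ be the distance to this polyhedron, or $1$ if it is empty. Each $\psi_i$ is continuous.

The label costs no dimension. The map $(\ell_i,\rho_i)\mapsto4\ell_i+\arctan\rho_i$ is a homeomorphism from $\mathbb N\times\R$ onto an open subset of $\R$, and we use it to merge these two components.

\begin{lemma}\label{l:alt}
The labeled test is valid, and the resulting mechanism is regular.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{t:dim}]
Add the inequalities of Lemma~\ref{l:star} over all $i$. Each $d_j$ occurs at most twice, so $2D\ge2W-N$. For the upper bound, apply Fact~\ref{f:dist}, Lemma~\ref{l:alt} and Theorem~\ref{t:main} to the labeled test. The dimension is $4N+\sum_{i\in\cA}(w_i+1)\le W+9N/2$.
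\end{IEEEproof}

\subsection{Dispensing With Labels}

Both parts of Theorem~\ref{t:explicit} come from finding one efficient face with large connectivity at all edges.

\begin{lemma}\label{l:equal}
Suppose that all capacities are equal. Let $s_e^l$ be the number of groups $k$ for which $e$ is an edge of $\cT_k^l$. For every link $l$ there is an efficient face $F$ with $\kappa_F(e)\ge s_e^l-1$ for all $e$.
\end{lemma}

\begin{lemma}\label{l:uni}
For every unicast routing there are widths $r_e$ with two properties. For every capacity vector, $X$ has a tree formulation with these widths. For some capacity vector, $X$ has an efficient face $F$ with $\kappa_F(e)\ge r_e$ for all $e$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{t:explicit}]
Lemma~\ref{l:equal} gives $\sum_e(s_e^l+1)\le W+2(N-1)$ for each $l$, and \eqref{R} gives $R\le\sum_l\sum_e(s_e^l+1)$. Hence $R\le L(W+2N)$. In the unicast case, Lemma~\ref{l:uni} gives $W\ge\sum_e r_e$ for some capacity vector. The remaining claims follow from Theorems~\ref{t:main} and~\ref{t:dim}.
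\end{IEEEproof}

\section{Conclusion}\label{s:conc}

We have determined, within five numbers per agent, the message dimension of regular distributed implementation for every multicast network on every message tree. We close by comparing dimensions. The main mechanism of~\cite{HA18} has dimension
\[
2(N-1)L+6\sum_i L_i+2N+2\sum_l|\cK^l| .
\]
It assumes that each $\cN^l$ is connected in $\cT$ and that each $\cG_k^l$ has a leader. Then $|\cT^l|=|\cN^l|-1$ and $|\cT_k^l|=|\cG_k^l|-1$, so Theorem~\ref{t:main} gives dimension at most
\[
2\sum_i L_i+9N/2 .
\]
This is always smaller, and the ratio is unbounded. For example, let $\cT$ be the path $1,\dots,N$, and let link $l$ be shared by the unicast agents $l$ and $l+1$. The earlier dimension exceeds $2(N-1)^2$, while $R+9N/2<11N/2$.

Under the same assumptions, the order $\sum_iL_i$ cannot be improved in general. Take $N=2n$ unicast agents on a path and $n$ links of capacity $n+1$, where link $l$ is used by agents $l,\dots,l+n$. The face $F$ on which all links are full is efficient and has the all-ones vector in its relative interior. The space $V_F$ projects bijectively onto the first $n$ coordinates and onto the last $n$. The $t$th edge therefore has connectivity $\min\{t,N-t\}$. Hence $W\ge n^2$ and $D^*\ge\sum_iL_i-N$.

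Our results also explain the leader assumption. For fixed $L$ and equal capacities, Theorems~\ref{t:main}--\ref{t:explicit} show that $D^*=O(N)$ if and only if $\sum_{l,k}|\cT_k^l|=O(N)$. Leaders are one way to ensure this. Without them it can fail badly. For one link, a path with $N$ even, and groups $\{k,N+1-k\}$, we have $R=N^2/4+N-1$ and hence $D^*\ge N^2/4-2N$.

Some limitations remain. The lower bound concerns the given tree, and a communication graph with cycles may allow smaller messages. As in~\cite{HA18}, feasibility is guaranteed only at NE. Our equilibria need not be strict, and we make no claim about learning. Finally, a label holds a finite-precision description of the outcome, which dimension does not count. We do not know whether a semialgebraic mechanism achieves dimension $W+O(N)$ on every multicast network.

\section*{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{l:valid}]
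We have $\Pi_i(u+n)=u$ if and only if $u\in Q_i$ and $u$ maximizes the linear function with coefficients $n$ over $Q_i$. Put $\epsilon_i=1$ for $i\in\cA$ and $\epsilon_i=-1$ otherwise. Then $(x,p)$ is accepted if and only if there are $\sigma$ and $\nu$ such that, for every $i$, the point $(x_i,\sigma_{\cE(i)})$ solves
\begin{equation}\label{local}
\max_{(x_i',\sigma')\in Q_i}\ p_ix_i'+\epsilon_i\sum_{e\in\cE(i)}\nu_e\cdot\sigma_e' .
\end{equation}
For the ``if'' direction, use $z_i=(x_i+p_i,(\sigma+\nu)_{\cE(i)})$.

Suppose that $(x,p)$ is accepted. Then $x\in X$ by \eqref{form}. Given $x'\in X$, choose $\sigma'$ as in \eqref{form} and add the optimality inequalities from \eqref{local}. The two ends of each edge have opposite signs, so the edge terms cancel and $p\cdot x\ge p\cdot x'$.

Conversely, let $(x,p)$ be competitive, and choose $\sigma$ for $x$ as in \eqref{form}. Consider the linear program that maximizes $p\cdot x'$ over $\prod_iQ_i$, subject to equality of the two copies of each edge variable. It is solved by $(x,\sigma)$. Linear programming duality gives multipliers $\nu_e$ for the equalities such that this solution maximizes the Lagrangian over $\prod_iQ_i$. The Lagrangian separates into the problems \eqref{local}, so $(x,p)$ is accepted.
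\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:br}]
Agent $i$ controls neither $p_i$ nor $\rho_{\phi(i)}$. By \eqref{tax}, her payoff is at most
\[
v_i(y_i)-p_iy_i+\rho_{\phi(i)},
\]
with equality exactly when $\tau_i\le a_i$ and \eqref{race} holds. She can achieve equality for every $y_i\ge0$. She first chooses $g_i$ so that $\tau_i=a_i$, and then solves \eqref{race} for $\rho_i$. This is possible because $\cN(i)\ne\emptyset$ and none of $a_i$, $\tau_i$, $\Psi_i$ depends on $\rho_i$. The lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:cons}]
The left sides of \eqref{race} sum to zero, and the right sides are nonnegative. Thus every $\Psi_i$ is zero, so $\psi_i=0$ and $\hat t_i=a_i=\tau_i$. By \eqref{race}, an agent with the largest $\rho_i$ has the same value as all her neighbors. Since $\cT$ is connected, all $\rho_i$ equal some $\rho$. Finally, $0=\sum_i\tau_i=\sum_ia_i=p\cdot y-N\rho$.
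\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:exist}]
The choice of $\rho_i$ gives $g_o=\sum_ja_j=0$. The set $I_i$ consists of the children of $i$ and possibly the root. Hence $\tau_i=a_i$ for every $i$, and both sides of \eqref{race} vanish. By concavity, $y_i$ maximizes $v_i(y)-p_iy$. Now apply Lemma~\ref{l:br}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:param}]
The equation $\theta=\theta(x,p)$ says that $p_i=(v_i^\theta)'(x_i)$ for all $i$. Thus \eqref{opt} and the uniqueness of $x^*(v^\theta)$ give the bijection and its inverse.

For an efficient face $F$, the set $\Lambda_F$ is nonempty because $\ri C_F$ is dense in $C_F$. It is open in an affine space with direction $V_F\times V_F^\perp$, which has dimension $N$. The map is continuous and injective on $\Lambda_F$. By invariance of domain, it is a homeomorphism onto an open set.

Every other competitive pair lies in $\ri F\times\ri C_G$ for some faces $F\subsetneq G$. There are finitely many such sets, each of dimension $N+\dim F-\dim G<N$. Their images under a polynomial map have measure zero. This proves density.
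\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:star}]
Let $F$ attain the maximum defining $w_i$, and put $V=V_F$. By regularity, there is a product $\Theta\subseteq\Theta_F$ of nonempty open intervals with a continuous NE selection $m(\theta)$. Let $\mathcal P$ be the partition of $\cN$ into the sets $S_j$, for $j$ a child of $i$, and the remaining set $S^0$. Define
\[
U=\bigoplus_{S\in\mathcal P}\big(V[S]\times V^\perp[S]\big)\subseteq V\times V^\perp .
\]
By \eqref{kappa2}, its codimension in $V\times V^\perp$ is $h=\sum_{S\in\mathcal P}\kappa_V(S)$. If $i=o$, then $h\ge w_i$. If $i\ne o$, then $S^0=(\cN\setminus S_i)\cup\{i\}$, so $\kappa_V(S^0)\ge\kappa_V(S_i)-1$. In both cases $h\ge w_i-1$.

Let $\theta,\theta'\in\Theta$ correspond to $(x,p),(x',p')\in\Lambda_F$. Suppose that $m(\theta)$ and $m(\theta')$ agree at $i$ and at all her children. We claim that $(x'-x,p'-p)\in U$.

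Fix a child $j$. Define $\theta''$ and $m''$ by using $\theta'$ and $m(\theta')$ on $S_j$, and $\theta$ and $m(\theta)$ elsewhere. The only edge leaving $S_j$ is $\{i,j\}$, and the two equilibria agree at both of its ends. So each agent has the same valuation, the same message and the same neighboring messages as in one of the two equilibria. Since the mechanism is distributed, $m''$ is an NE for $\theta''$. Its allocation $x''$ equals $x'$ on $S_j$ and $x$ elsewhere.

By full implementation, $x''=x^*(v^{\theta''})$. The marginal valuations $p''$ at $x''$ equal $p'$ on $S_j$ and $p$ elsewhere. Since $\Theta$ is a product, $\theta''\in\Theta_F$, and so $(x'',p'')\in\Lambda_F$. Hence
\[
(x''-x,\ p''-p)\in V[S_j]\times V^\perp[S_j].
\]
Subtracting these vectors, for all children $j$, from $(x'-x,p'-p)\in V\times V^\perp$ leaves an element of $V[S^0]\times V^\perp[S^0]$. The claim follows.

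Now take a pair corresponding to a point of $\Theta$, and a small $h$-dimensional ball around it parallel to a complement of $U$ in $V\times V^\perp$. By the claim, the messages of $i$ and her children define a continuous injection on this ball. Invariance of domain shows that they have at least $h$ coordinates in total.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:glue}]
For $j\ne o$, let $\Delta^j$ equal $u^j-u^{\phi(j)}$ on the coordinates assigned to $S_j$, and zero elsewhere. The hypothesis gives $\Delta^j\in V$. Thus $u^o+\sum_{j\ne o}\Delta^j\in V$. At a coordinate assigned to $i$, this sum telescopes along the path from $o$ to $i$ and equals the corresponding coordinate of $u^i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:deg}]
We use induction on $\dim G-\dim F$. If $F=G$, then \eqref{kappa2} gives
\begin{align*}
\delta_i(V_F)+\delta_i(V_F^\perp)&=N-\sum_{S\in\cB_i}\big(|S|-\kappa_{V_F}(S)\big)\\
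&=1+\sum_{e\in\cE(i)}\kappa_F(e)\le w_i+1 .
\end{align*}

Let $F\ne G$, and consider the faces $F'$ with $F\subset F'\subseteq G$ and $\dim F'=\dim F+1$. They correspond to the extreme rays of the pointed cone obtained from the tangent cone of $G$ along $F$ by factoring out $V_F$. Hence the spaces $V_{F'}$ together span $V_G$.

Suppose that some such $F'$ has $V_{F'}[S]=V_F[S]$ for all $S\in\cB_i$. Then $\delta_i(V_{F'})=\delta_i(V_F)+1$, and the induction hypothesis for $(F',G)$ gives the result.

Otherwise, each $V_{F'}$ is spanned by $V_F$ and a vector supported on one set of $\cB_i$. Therefore
\[
V_G=V_F+\sum_{S\in\cB_i}V_G[S].
\]
Let $G'$ be a facet of $G$ containing $F$. It is efficient. By the last equation, there are $S'\in\cB_i$ and $u\in V_G[S']$ with $u\notin V_{G'}$. Then $V_G^\perp=V_{G'}^\perp\cap u^\perp$ has codimension one in $V_{G'}^\perp$. For $S\in\cB_i$ with $S\ne S'$, all vectors supported on $S$ are orthogonal to $u$, so $V_{G'}^\perp[S]=V_G^\perp[S]$. For $S=S'$, the dimensions of these two spaces differ by at most one. Thus $\delta_i(V_{G'}^\perp)\ge\delta_i(V_G^\perp)$, and the induction hypothesis for $(F,G')$ gives the result.
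\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:alt}]
Suppose that every $\psi_i$ is zero. Then all labels coincide. Every agent has a pair of classes, either announced or provided by her check, and these are compatible on every edge. Lemma~\ref{l:glue}, applied to their representatives, gives $x-x^F\in V_F$ and $p\in V_G^\perp$. By \eqref{label}, $x\in F\subseteq G$ and $p\in C_G$. So $x$ maximizes $p\cdot x$ over $X$.

Conversely, let $(x,p)$ be competitive. Let $F$ be the smallest face containing $x$, and let $G$ be the face of maximizers of $p$. Then $F\subseteq G$, the face $G$ is efficient, $x\in\ri F$ and $p\in\ri C_G$. Hence \eqref{label} holds for sufficiently small rational rectangles $J_i$ with $(x_i,p_i)$ in their interiors. Let all agents announce this label, and let each $i\in\cA$ name the classes of $x-x^F$ and $p$. All checks succeed, so the test is valid.

For regularity, take a nonempty open set of parameters. By Lemma~\ref{l:param}, it contains a point of some $\Theta_F$. Choose a label as above for the corresponding pair, so that $G=F$. The same label works for all nearby pairs in $\Lambda_F$. Using linear right inverses of the fixed surjections, we can choose each $\zeta_i$ as an affine function of $(x,p)$. Lemma~\ref{l:exist} then gives an NE that is continuous in $(x,p)$, and therefore in $\theta$.
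\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:equal}]
Let $c$ be the common capacity, and let $\Sigma=\{b\in\R_+^{\cK^l}:\sum_kb_k=c\}$. Let $F_0$ be the face of $X$ on which all inequalities $\sum_{k\in\cK^l}x_{i_k}\le c$, with $i_k\in\cG_k^l$, are tight. A point of $F_0$ has a constant value $b_k$ on each $\cG_k^l$. This defines a linear map $x\mapsto b$ from $F_0$ to $\Sigma$.

Given $b\in\Sigma$, assign rate $b_k$ to the agents of $\cG_k^l$ and rate zero to those outside $\cN^l$. Every link has load at most $c$, so this vector is feasible. Choose a Pareto maximal point $x\in X$ that dominates it. Link $l$ is already full, so no rate in $\cN^l$ changes. Thus $x\in F_0$, and $x$ maps to $b$.

Every Pareto maximal point of a polytope maximizes a linear function with strictly positive coefficients~\cite{Isermann}. So the smallest face containing $x$ is an efficient subface of $F_0$. The images of these finitely many faces cover $\Sigma$. For one of them, $F$, the image has the same dimension as $\Sigma$. Then $V_F$ maps onto $\{\beta\in\R^{\cK^l}:\sum_k\beta_k=0\}$.

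Fix an edge $e$ with side $S$, and keep only the coordinates $\beta_k$ of the $s_e^l$ sets $\cG_k^l$ that meet both sides. The resulting map on $V_F$ has rank at least $s_e^l-1$. It vanishes on $V_F[S]+V_F[\cN\setminus S]$, because vectors of $V_F$ are constant on each $\cG_k^l$. By \eqref{kappa}, $\kappa_F(e)\ge s_e^l-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:uni}]
Let $H$ be the link--agent incidence matrix, so that $X=\{x\ge0:Hx\le c\}$. Let $\Omega$ be the disjoint union of $\cN$ and $\cL$, and put $\Gamma=\{(x,Hx):x\in\R^N\}\subseteq\R^\Omega$. For a subspace $V$ whose coordinate set includes $\cN$, and for $S\subseteq\cN$, define
\[
\mu_V(S)=\min\{\kappa_V(A):A\cap\cN=S\}.
\]
Then $\mu_V(S)=\mu_V(\cN\setminus S)$. Put $r_e=\mu_\Gamma(S)$, where $S$ is a side of $e$. The function $\rk A=\dim V|_A$ is submodular. So is $\kappa_V(A)=\rk A+\rk\bar A-\dim V$, where $\bar A$ is the complement of $A$.

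\emph{The formulation.} For $j\ne o$, let $A_j$ be an inclusion-minimal set attaining $\mu_\Gamma(S_j)$, and put $A_o=\Omega$. Suppose that $A$ attains $\mu_\Gamma(S)$ for some $S\supseteq S_j$. Submodularity gives
\[
\kappa_\Gamma(A_j\cap A)+\kappa_\Gamma(A_j\cup A)\le\mu_\Gamma(S_j)+\mu_\Gamma(S).
\]
The terms on the left are at least $\mu_\Gamma(S_j)$ and $\mu_\Gamma(S)$, respectively. Thus $A_j\cap A$ attains $\mu_\Gamma(S_j)$, and $A_j\subseteq A$ by minimality. Taking $A=A_i$ or $A=\Omega\setminus A_i$, we find that $A_j\subseteq A_i$ if $S_j\subseteq S_i$, and that $A_j\cap A_i=\emptyset$ if $S_j\cap S_i=\emptyset$.

For each link $l$, the agents $j$ with $l\in A_j$ therefore form a path from the root. Assign coordinate $l$ to the last agent on this path, and coordinate $i\in\cN$ to agent $i$. The coordinates assigned to $S_j$ are then exactly those of $A_j$. Hence $\Gamma/\Gamma^e$ has dimension $r_e$, and we identify it with $\R^{r_e}$.

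Consider the vectors $\gamma\in\Gamma$ with $\gamma_i\ge0$ and with $\gamma_l\le c^l$ for all links assigned to $i$. Let $Q_i$ be the image of this polyhedron under
\[
\gamma\mapsto\big(\gamma_i,(\gamma+\Gamma^e)_{e\in\cE(i)}\big).
\]
If $x\in X$, every agent can use $\gamma=(x,Hx)$. Conversely, if the local constraints hold, Lemma~\ref{l:glue} combines the agents' vectors into an element $(x,Hx)$ of $\Gamma$ with $x\ge0$ and $Hx\le c$. This proves \eqref{form}.

\emph{Removing the link coordinates.} Let $V$ have a link coordinate $l$. Write $V\backslash l$ for the space obtained by dropping that coordinate. Write $V/l$ for the space obtained by first requiring it to be zero and then dropping it. Their rank functions are $\rk A$ and $\rk(A\cup l)-\rk\{l\}$. Let $A$ and $A'$ avoid $l$, and let $B$ and $B'$ be their complements among the remaining coordinates. Apply submodularity to the pair $A$, $A'\cup l$ and to the pair $B$, $B'\cup l$. Using $\rk\{l\}\le1$ and $\dim(V\backslash l)\le\dim V$, we obtain the Bixby--Coullard inequality~\cite{Oxley}:
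\begin{multline}\label{BC}
\kappa_{V\backslash l}(A)+\kappa_{V/l}(A')\\
\ge\kappa_V(A\cap A')+\kappa_V(A\cup A'\cup l)-1 .
\end{multline}

We claim that one of the two operations decreases $\mu$ at no side of any edge. Otherwise, $\mu_{V\backslash l}(S)\le\mu_V(S)-1$ and $\mu_{V/l}(S')\le\mu_V(S')-1$ for some sides $S$ and $S'$. Since $\cT$ is a tree, we may assume $S\subseteq S'$ after taking complements. For sets $A$ and $A'$ attaining these two minima, the left side of \eqref{BC} is at most $\mu_V(S)+\mu_V(S')-2$. The right side is at least $\mu_V(S)+\mu_V(S')-1$, a contradiction.

Start from $\Gamma$ and remove the link coordinates one at a time, always using such an operation. The result is a space
\[
V=\{x\in\R^N:(Hx)_l=0\ \ \forall l\in\cL'\},\qquad\cL'\subseteq\cL,
\]
with $\kappa_V(S)\ge r_e$ whenever $S$ is a side of $e$.

\emph{The face.} If some agent $i$ uses no link of $\cL'$, add one of her links to $\cL'$. The old space is the sum of the new space and the $i$th coordinate axis. For the side $S$ of an edge that does not contain $i$, the projection $V|_S$ is therefore unchanged, and $V[S]$ can only shrink. By \eqref{kappa2}, the connectivity does not decrease. Repeating this step, we may assume that every agent uses a link of $\cL'$.

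Put $c^l=|\cN^l|$ for $l\in\cL'$, and $c^l=|\cN^l|+1$ otherwise. The constraints that are tight at the all-ones vector are exactly those of $\cL'$. The smallest face $F$ containing this vector thus has $V_F=V$. The sum of the rows of $H$ indexed by $\cL'$ is strictly positive and belongs to $C_F$. Hence $F$ is efficient, and $\kappa_F(e)\ge r_e$ for all $e$.
\end{IEEEproof}

\end{document}
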